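# The Continuum Limit of the Graphical Lasso for Diffusive Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the ordinary graphical lasso does when it is applied, with a fixed penalty, to $p$ random functions of Brownian roughness recorded at $m\to\infty$ grid points. Although the objective diverges, the estimate converges. The fitted correlation matrix splits into white noise, of variance equal to the penalty, and a continuous kernel. Within a uniform band around the true correlation, this kernel maximizes a Carleman–Fredholm determinant relative to independent Gauss–Markov processes. For $n$ Gaussian samples, convergence holds as soon as $n/\log m\to\infty$. Under finite interaction and incoherence conditions, a small penalty recovers the conditional independence graph of the functions, with no truncation, ridge parameter or group penalty.

## 1. Introduction

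Let $X=(X_1,\dots,X_p)$ be a vector of random functions on $[0,1]$, observed $n$ times at $m$ equally spaced points. The most direct way to estimate its conditional independence graph is to ignore that the data are functions. One forms the $pm\times pm$ sample correlation matrix $K_m$ and computes the graphical lasso
$$
\hat\Theta=\operatorname*{arg\,min}_{\Theta\succ0}\ \operatorname{tr}(K_m\Theta)-\log\det\Theta+\lambda\sum_{s\ne t}|\Theta_{st}|. \tag{1.1}
$$
Two functions are declared adjacent if the corresponding block of $\hat\Theta$ is nonzero.

Waghmare, Masak and Panaretos (2023, Section 5.3) use this gridding to motivate their functional graphical lasso. They argue heuristically that the likelihood term diverges as $m\to\infty$, and that the multivariate method is therefore unstable under refinement. They subtract the divergent terms, obtain a Carleman–Fredholm determinant, and replace the penalty by a group penalty.

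A divergent objective can still have convergent minimizers. We ask whether the solution of (1.1) itself has a limit, and whether that limit sees the graph of $X$. We answer these questions for data that locally resemble diffusions.

### 1.1 Related Work

The theory of Rothman et al. (2008) and Ravikumar et al. (2011) for (1.1) rests on eigenvalue bounds or on incoherence. Both fail on a fine grid, even for one Ornstein–Uhlenbeck process. Its smallest eigenvalue is of order $1/m$. If $\rho$ is the correlation of neighbouring values, its incoherence constant is at least $2\rho+\rho^2\to3$, whereas a value below $1$ is required.

Functional methods avoid the difficulty by changing the estimator. Qiao, Guo and James (2019) and Zapata, Oh and Petersen (2022) truncate a basis expansion. Waghmare, Masak and Panaretos (2023), the closest work to ours, and Waghmare and Panaretos (2023) use a ridge-regularized correlation operator. None of these papers identifies a limit of (1.1).

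Our proof uses maximum likelihood under total positivity (Slawski and Hein, 2015; Lauritzen, Uhler and Zwiernik, 2019) as an auxiliary problem. Its key inequality is a block version, with a remainder term, of the path-product inequality for inverse M-matrices (Willoughby, 1977). We also borrow three standard devices: $\Gamma$-convergence, the lattice property of Dirichlet forms, and the ground state transform.

### 1.2 Contributions

We show that $\hat\Theta^{-1}$ converges uniformly off the diagonal for every $\lambda\in(0,1)$, and we characterize the limit variationally. This needs neither sparsity nor incoherence. We then give conditions under which (1.1) selects the functional graph exactly.

The main difficulty is to allow $n$ barely larger than $\log m$. A relative error $\epsilon$ in the input enters a direct comparison of objectives at order $\epsilon\sqrt m$, while the limit is decided at order $1$. Noise can also create spurious edges at every length between $m^{-1/2}$ and $1$. We bound their combined effect uniformly in the number of scales.

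Throughout, $p$ and $\lambda$ are fixed. We do not obtain rates, and we do not treat measurement error or other degrees of roughness.

### 1.3 Structure of the Article

Section 2 fixes notation. Sections 3 and 4 give the problem and the assumptions. Section 5 describes the limit, and Section 6 states the results. Proofs are in the Appendix.

## 2. Background and Notation

### 2.1 The Graphical Lasso on a Grid

Let $T$ be the disjoint union of copies $T_1,\dots,T_p$ of $[0,1]$, and regard $X$ as a process on $T$. For points in different copies, put $|s-t|=1$. The grid consists of the points $1/m,\dots,1$ of each copy. Functions and kernels restricted to it are treated as vectors and matrices, and $Q(f,g)$ means $f^\top Qg$. Fix $0<\lambda<1$ and put $q=1-\lambda$.

By duality (Banerjee, El Ghaoui and d'Aspremont, 2008), $\hat W=\hat\Theta^{-1}$ maximizes $\log\det W$ over
$$
\mathcal W_m=\{W\succ0:\ W_{tt}=1,\ |W_{st}-K_m(s,t)|\le\lambda\}.
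$$
This set contains $\lambda I+qK_m$, so the solution exists. For $s\neq t$,
$$
\hat\Theta_{st}\ne0\quad\Longrightarrow\quad \hat W_{st}-K_m(s,t)=\lambda\operatorname{sign}\hat\Theta_{st}. \tag{2.1}
$$

Let $\psi(a)=a-\log(1+a)$. Twice the Kullback–Leibler divergence of $N(0,W)$ from $N(0,V)$ is
$$
\mathcal D(W|V)=\operatorname{tr}\psi\big(V^{-1/2}(W-V)V^{-1/2}\big).
$$
For $W\in\mathcal W_m$, (2.1) gives $\operatorname{tr}\hat\Theta(W-\hat W)\le0$, and hence
$$
\mathcal D(W|\hat W)\le\log\det\hat W-\log\det W. \tag{2.2}
$$

### 2.2 Kernels and the Carleman–Fredholm Determinant

Write $H^1=\bigoplus_jH^1(T_j)$ for the Sobolev space on $T$. The space $H^1\otimes H^1$ is an algebra under pointwise multiplication and embeds compactly in $C(T\times T)$. Hilbert–Schmidt norms are denoted by $\|\cdot\|_2$.

Suppose that a kernel $L$ has reproducing kernel Hilbert space (RKHS) $H^1$, with inner product $\langle\cdot,\cdot\rangle_L$. A symmetric $A\in H^1\otimes H^1$ defines a Hilbert–Schmidt operator through $A(s,t)=\langle L(s,\cdot),A\,L(t,\cdot)\rangle_L$. If $I+A\succ0$, then $L+A$ also has RKHS $H^1$, with
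$$
\langle f,g\rangle_{L+A}=\langle f,(I+A)^{-1}g\rangle_L .
$$
In this case we set
$$
\mathcal D(L+A|L)=-\log\det\nolimits_2(I+A)=\operatorname{tr}\psi(A).
$$
For kernels not of this form, the divergence is $+\infty$. We use two standard facts; see Bogachev (1998, Section 6.4) and Simon (1977) for background.

* **(D1)** Linear maps do not increase $\mathcal D$. For continuous covariance kernels, $\mathcal D$ is the supremum of its values on finite subsets of $T$.
* **(D2)** The map $A\mapsto\operatorname{tr}\psi(A)$ is strictly convex, weakly lower semicontinuous, and continuous on the open set where it is finite. Its sublevel sets are bounded in $\|\cdot\|_2$, and their radius tends to zero with the level.

The *graph of $L$* joins $i\ne j$ unless $H^1(T_i)$ and $H^1(T_j)$ are orthogonal for $\langle\cdot,\cdot\rangle_L$.

## 3. Problem Statement

Let $K$ be the correlation kernel of $X$, and let $G$ be its graph. The input $K_m$ may be any correlation matrix on the grid. We measure its accuracy by
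$$
\epsilon_m=\max_{s\ne t}\frac{|K_m(s,t)-K(s,t)|}{|s-t|}.
$$
Let $\hat G$ join $i\neq j$ when $\hat\Theta$ has a nonzero entry in $T_i\times T_j$. We seek the limit of $\hat W$ when $\epsilon_m\to0$, and conditions under which $\hat G=G$.

## 4. Assumptions

### 4.1 Diffusivity

**Assumption 1.** The RKHS of $K$ is $H^1$, and the blocks $K_{ij}$ with $i\ne j$ belong to $H^1\otimes H^1$. Each $K_{jj}$ is $C^2$ on the closed triangle $\{s\le t\}$, and
$$
\beta(t)=\lim_{s\to t}\frac{1-K(s,t)}{|s-t|}>0\qquad\text{for all }t\in T.
$$

This holds for the stationary solution of $dX=-\mathsf BX\,dt+d\mathsf W$, where $\mathsf W$ is a standard Brownian motion in $\mathbb R^p$ and the eigenvalues of $\mathsf B$ have positive real parts.

Under Assumption 1, the correlation operator of $X$ is invertible and has Hilbert–Schmidt off-diagonal entries. For Gaussian $X$, Theorem 2 of Waghmare, Masak and Panaretos (2023) therefore identifies $G$ with the conditional independence graph. The next two assumptions are used only for model selection.

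### 4.2 Finite Interaction

**Assumption 2.** There is a finite symmetric signed measure $\mu$ on $T\times T$ such that
$$
\langle f,g\rangle_K=\frac12\int_T\frac{f'g'}{\beta}+\iint f(s)g(t)\,\mu(ds,dt).
$$

This says that, apart from its leading differential term, the true precision has finite $\ell_1$ norm. It holds for the diffusion above when $\mathsf B$ is symmetric. Indeed, before standardization its squared RKHS norm is
$$
\int_0^1(|f'|^2+|\mathsf Bf|^2)+f(0)^\top\mathsf Bf(0)+f(1)^\top\mathsf Bf(1).
$$

### 4.3 Incoherence

Let $\Omega$ be the union of the squares $T_i\times T_j$ for which $i=j$ or $ij$ is an edge of $G$. Call a symmetric $\Delta\in H^1\otimes H^1$ *tangent* if $\langle f,\Delta g\rangle_K=0$ whenever $f\in H^1(T_i)$, $g\in H^1(T_j)$ and $T_i\times T_j\not\subset\Omega$.

**Assumption 3.** For some $\alpha>0$, every tangent $\Delta$ satisfies $\sup_{\Omega^c}|\Delta|\le(1-\alpha)\sup_\Omega|\Delta|$.

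This is the condition of Ravikumar et al. (2011), imposed only between different functions. It has a simple sufficient condition.

**Lemma 1.** *Under Assumptions 1 and 2, Assumption 3 holds if $\max_i|\mu|\big(T_i\times(T\setminus T_i)\big)<\sqrt2-1$.*

## 5. The Limit and Its Interpretation

Define
$$
L_0(s,t)=q\exp\Big(-\frac1q\Big|\int_s^t\beta\,\Big|\Big)
$$
for $s,t$ in the same copy, and $L_0(s,t)=0$ otherwise. This is the covariance of independent Gauss–Markov processes with variance $q$ and the same small-scale increments as the standardized data. Its RKHS is $H^1$, with
$$
\|f\|_{L_0}^2=\frac12\int_T\Big(\frac{f'^2}\beta+\frac{\beta f^2}{q^2}\Big)+\frac1{2q}\sum_{t\in\partial T}f(t)^2. \tag{5.1}
$$
The limit of the graphical lasso will be
$$
L_\lambda=\operatorname*{arg\,min}\big\{\mathcal D(L|L_0):\ \|L-K\|_\infty\le\lambda,\ L(t,t)=q\text{ for all }t\big\}. \tag{5.2}
$$

Since $\hat W_{tt}=1$, the missing variance $\lambda$ becomes white noise. In this sense the graphical lasso supplies its own ridge.

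If $\mathbf R_L$ is the correlation operator matrix of $L$, the chain rule for divergences gives
$$
\mathcal D(L|L_0)=-\log\det\nolimits_2\mathbf R_L+\sum_j\mathcal D(L_{jj}|L_{0,jj}).
$$
The first term is the dual objective of the functional graphical lasso. The ordinary graphical lasso thus finds that determinant without any renormalization. It also shrinks each function towards a Markov process, and it uses a uniform band in place of Hilbert–Schmidt balls.

## 6. Theoretical Guarantees

### 6.1 The Continuum Limit

**Theorem 1.** *Suppose that Assumption 1 holds and $\epsilon_m\to0$. Then (5.2) has a unique solution $L_\lambda$, its divergence is finite, and:*

1. *$\max_{s\ne t}|\hat W_{st}-L_\lambda(s,t)|\to0$.*
2. *There are grid functions $\gamma_m$, converging uniformly to $1$, such that $\hat\Theta(\gamma_mf,\gamma_mg)\to\langle f,g\rangle_{L_\lambda}$ for all $f,g\in C^1(T)$.*

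Part 1 together with (2.1) locates the selected pairs. Part 2 shows that no edge of the limit is lost.

**Corollary 1.** *Under the same conditions, every limit point of pairs $s\neq t$ with $\hat\Theta_{st}\ne0$ lies in the contact set $\{|L_\lambda-K|=\lambda\}$. For large $m$, the graph $\hat G$ contains the graph of $L_\lambda$, and it joins $i$ and $j$ only if $T_i\times T_j$ meets the contact set.*

For example, suppose that the $X_j$ are independent Gauss–Markov processes. Then $L_0=qK^{1/q}$. The function $x\mapsto qx^{1/q}-x$ decreases strictly from $0$ to $-\lambda$ on $[0,1]$, so $L_0$ is feasible and
$$
L_\lambda=(1-\lambda)K^{1/(1-\lambda)}.
$$
The contact set is the diagonal. Hence, for every $\lambda\in(0,1)$, the length of the longest selected edge tends to zero.

### 6.2 Model Selection Consistency

**Theorem 2.** *Under Assumptions 1–3 there is $\lambda_0>0$, depending only on $K$, with the following property. If $\lambda<\lambda_0$ and $\epsilon_m\to0$, then $\hat G=G$ for all large $m$.*

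### 6.3 Gaussian Samples

**Corollary 2.** *Let $X$ be Gaussian and satisfy Assumption 1. Let $K_m$ be the sample correlation matrix of $n$ independent realizations, where $n/\log m\to\infty$. Then the convergences in Theorem 1 hold in probability. If Assumptions 2 and 3 also hold and $\lambda<\lambda_0$, then $\mathbb P(\hat G=G)\to1$.*

## 7. Appendix

Unless stated otherwise, positive constants $c,C$ depend only on $K$ and $\lambda$, and $m$ is large.

### 7.1 Existence, Uniqueness and Approximation

Suppose that a symmetric kernel on $T_j^2$ is $C^2$ on each closed triangle and vanishes with its gradient on the diagonal. Then it is $O(|s-t|^2)$. It is also $C^2$ on the whole square, because $\partial_{ss}=\partial_{tt}=-\partial_{st}$ on the diagonal. This applies to $K-\lambda-L_0$ on $T_j^2$. In particular, $K-L_0\in H^1\otimes H^1$.

For a large odd integer $k$, put
$$
\phi(x)=\Big(q-\frac\lambda{k-1}\Big)x+\frac\lambda{k-1}x^k.
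$$
Then $\phi(1)=q$, $\phi'(1)=1$, and $|\phi(x)-x|\le\lambda$ on $[-1,1]$. So the pointwise transform $\phi(K)$ is feasible in (5.2). The preceding observation and the algebra property give $\phi(K)-L_0\in H^1\otimes H^1$. The Schur product theorem gives $\phi(K)\succeq cK\succeq c'L_0$. Hence $\mathcal D(\phi(K)|L_0)<\infty$. The constraints are convex and weakly closed, so (D2) yields a unique minimizer.

**Lemma 2.** *For every $\delta>0$ there is a symmetric kernel $A$, of class $C^2$ on each square, such that $L=L_0+A$ and $D=L-K+\lambda$ satisfy:*

* *$\|L-L_\lambda\|_2\le\delta$;*
* *$0<D<2\lambda$ off the diagonal;*
* *$D=\delta'(s-t)^2$ near the diagonal, for some $\delta'\in(0,\delta]$.*

*Proof.* On off-diagonal squares, move $L_\lambda$ slightly towards $K$ and approximate by polynomials.

On $T_j^2$, let $D_*=L_\lambda-K+\lambda$ and $\Phi=\partial_s\partial_tD_*\in L^2$. The kernel $D_*$ is symmetric, takes values in $[0,2\lambda]$, and vanishes on the diagonal. Therefore
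$$
D_*(s,t)=-\frac12\int_s^t\!\!\int_s^t\Phi,\qquad \partial_tD_*(s,t)=-\int_s^t\Phi(u,t)\,du.
$$
In $L^2$ of the strip $\{|s-t|\le2h\}$, Cauchy–Schwarz gives $\|D_*\|\le Ch^2\|\Phi\|$ and $\|\nabla D_*\|\le Ch\|\Phi\|$.

Take a smooth even cutoff $0\le\xi\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. By the product rule, $\xi((s-t)/h)D_*\to0$ in $H^1\otimes H^1$ as $h\to0$. Subtract this term from $D_*$ and multiply by a constant slightly below $1$. Then mollify, after even reflection at the boundary, and add $\delta'(s-t)^2$. ∎

### 7.2 Proof of Main Result

We compare $\hat W$ with a reference matrix that carries the same estimation error. On the grid of each $T_j$, set
$$
S=\lambda I+L_0+(K_m-K),
$$
and let $V$ maximize $\log\det V$ subject to $V\succ0$, $V_{tt}=1$ and $V_{st}\ge S_{st}$. The matrix $\lambda I+q\mathbf 1\mathbf 1^\top$ is feasible, so $V$ exists. Assemble these $p$ matrices into a block-diagonal matrix, again called $V$.

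Write $Q=V^{-1}$, $J_{st}=-Q_{st}$ for $s\ne t$, and $J_{tt}=0$. The optimality conditions are
$$
J_{st}\ge0,\qquad V_{st}=S_{st}\ \text{ whenever }J_{st}>0. \tag{7.1}
$$

**Proposition 1.** *If $\epsilon_m\to0$, then:*

* *(a) $\max_{s\ne t}|V_{st}-L_0(s,t)|\to0$.*
* *(b) $\sum J_{st}|s-t|^2\le C$, and $\sum_{|s-t|\ge h}J_{st}\to0$ for each $h>0$.*
* *(c) There are $\gamma_m\to1$ uniformly such that the maps $U_mf=Q^{1/2}(\gamma_mf)$ satisfy $\langle U_mf,U_mg\rangle\to\langle f,g\rangle_{L_0}$ for $f,g\in C^1(T)$. Moreover, $\|(U_m\otimes U_m)A\|_2\le C\|A\|_{C^2}$ for kernels $A$ that are $C^2$ on each square.*

The proposition is proved in Section 7.3.

*Proof of Theorem 1.* For $W\in\mathcal W_m$, put $D_W=W-K_m+\lambda$ off the diagonal, and
$$
\mathcal E_m(W)=\mathcal D(W|V)+\sum_{s\ne t}J_{st}D_W(s,t).
$$
Both terms are nonnegative. Expanding $\operatorname{tr}(QW)$ shows that $\mathcal E_m(W)+\log\det W$ does not depend on $W$. So (2.2) becomes
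$$
\mathcal D(W|\hat W)\le\mathcal E_m(W)-\mathcal E_m(\hat W). \tag{7.2}
$$

*Upper bound.* Take $L=L_0+A$ from Lemma 2, with $\delta$ small enough that $I+A\succ0$. Define
$$
W_{st}=V_{st}+\gamma_m(s)A(s,t)\gamma_m(t).
$$
Then $Q^{1/2}WQ^{1/2}=I+(U_m\otimes U_m)A$. We claim that $W\succ0$ eventually, and that
$$
\mathcal D(W|V)\to\mathcal D(L|L_0),\qquad W^{-1}(\gamma_mf,\gamma_mg)\to\langle f,g\rangle_L. \tag{7.3}
$$
If $A$ is a polynomial on each square, it has finite rank, and the claim follows from the convergence of Gram matrices in (c). The general case follows by $C^2$ approximation and the bound in (c).

On diagonal squares we have $A=O(|s-t|^2)$. Thus $W$ has unit diagonal and, for $s\ne t$,
$$
D_W=(V-S)+D+o(1)|s-t|^2.
$$
Here $V-S$ is nonnegative, tends to zero uniformly, and vanishes where $J>0$. On the other squares, $D_W=D+o(1)$. The properties of $D$ now show that $0\le D_W\le2\lambda$ eventually, so $W\in\mathcal W_m$. By (b),
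$$
\limsup\mathcal E_m(W)\le\mathcal D(L|L_0)+C\delta. \tag{7.4}
$$

*Lower bound.* By (7.2) and (7.4), $\mathcal D(\hat W|V)$ is bounded. Hence so is $\|E\|_2$, where $E=Q^{1/2}(\hat W-V)Q^{1/2}$. Let $\pi_t$ be the uniform probability vector on the $k=\lceil\sqrt m\rceil$ grid points nearest to $t$. Put $\bar L_m(s,t)=\hat W(\pi_s,\pi_t)$. Uniformly in $s$ and $t$,
$$
V(\pi_s,\pi_t)\to L_0(s,t),\qquad|\bar L_m-K|\le\lambda+o(1).
$$

Let $P$ project onto the vectors that have sum zero and are supported on those $k$ points. On these points, $V=\lambda I+q\mathbf 1\mathbf 1^\top+o(1)$ entrywise, so $\|PVP\|_2=o(k)$. Since $\hat W-V$ has zero diagonal,
$$
|(\hat W-V)(\pi_t,\pi_t)|=k^{-1}|\operatorname{tr}P(\hat W-V)|\le k^{-1}\|PVP\|_2\|E\|_2\to0.
$$
Thus $\bar L_m(t,t)\to q$ uniformly. It follows that
$$
\hat W(\pi_s-\pi_t,\pi_s-\pi_t)\le2(1-K(s,t))+o(1),
$$
so the kernels $\bar L_m$ are asymptotically equicontinuous. Every subsequence therefore has a further subsequence converging uniformly to a covariance kernel that is feasible in (5.2). By (D1),
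$$
\liminf\mathcal E_m(\hat W)\ge\liminf\mathcal D(\hat W|V)\ge\mathcal D(L_\lambda|L_0). \tag{7.5}
$$

*Conclusion.* By (7.2), (7.4) and (7.5), $\limsup_m\mathcal D(W|\hat W)$ tends to zero with $\delta$. Given $\eta>0$, for small $\delta$ and large $m$ we therefore have
$$
(1-\eta)\hat W\preceq W\preceq(1+\eta)\hat W.
$$
As $\hat W$ has unit diagonal, this implies $\max|W_{st}-\hat W_{st}|\le\eta$. Since $W\to L$ uniformly off the diagonal, part 1 follows. Inverting the matrix inequalities and using (7.3) gives part 2. ∎

### 7.3 Stability of the Reference Matrix

It suffices to treat one copy $T_j$. Apply the $C^2$ change of variable $t\mapsto q^{-1}\int_0^t\beta$. The grid points, now called *sites*, lie in an interval $[0,\tau]$ with spacings of order $1/m$. In these coordinates $L_0(s,t)=qe^{-|s-t|}$, and
$$
qe^{-(1+\epsilon)|s-t|}\le S_{st}\le qe^{-(1-\epsilon)|s-t|}\quad(s\ne t),\qquad\epsilon=C\epsilon_m.
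$$
An *edge* is a pair with $J_{st}>0$. Put
$$
M_s=\sum_tJ_{st}|s-t|,\qquad\kappa=\sum_{s,t}J_{st}|s-t|^2.
$$
We will first bound $\kappa$ and locate its mass, and then identify the limit of $V$.

#### 7.3.1 Control of Conditional Means

Let $Z\sim N(0,V)$, with covariance as the inner product. Let $Y_s=\sum_uJ_{su}Z_u/Q_{ss}$ be the conditional mean of $Z_s$ given the other coordinates. We have $Q_{ss}\ge1$ and, for $s\ne t$,
$$
\langle Y_s,Z_t\rangle=V_{st},\qquad \langle Y_s,Y_t\rangle=V_{st}-\frac{J_{st}}{Q_{ss}Q_{tt}},\qquad\|Y_s\|^2=1-\frac1{Q_{ss}}=\sum_u\frac{J_{su}S_{su}}{Q_{ss}}.
$$
Together with (7.1), this gives
$$
\langle Y_s,Y_t\rangle\le V_{st},\qquad V_{st}\in\{\langle Y_s,Y_t\rangle,\ S_{st}\}\qquad(s\ne t). \tag{7.6}
$$

Every site $s$ has a neighbour, because $V$ has positive entries. Let $t$ be its closest neighbour. For each neighbour $u$ of $s$, the triangle inequality gives $qS_{ut}\ge S_{su}S_{st}e^{-4\epsilon|s-u|}$. Insert this into $S_{st}=\langle Y_s,Z_t\rangle\ge\sum_uJ_{su}S_{ut}/Q_{ss}$ to obtain
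$$
\sum_u\frac{J_{su}S_{su}}{Q_{ss}}e^{-4\epsilon|s-u|}\le q.
$$
Hence $\|Y_s\|^2\le q+4\epsilon M_s$, and also $\|Y_s\|^2\le qe^{4\epsilon\tau}$. The second bound gives $Q_{ss}\le C$. Since the entries of $S$ are bounded below,
$$
\sum_uJ_{su}\le C,\qquad\|Q\|_{\rm op}\le C,\qquad M_s\le C,\qquad\sum_sM_s^2\le C\kappa. \tag{7.7}
$$

Divide $[0,\tau]$ into $\lceil\sqrt m\rceil$ equal cells. For $y\in[0,\tau]$, let $\bar M(y)$ be the average of $M$ over the sites in the cell of $y$. Let $B(y)$ consist of those sites of the cell with $M_s\le2\bar M(y)$; these are at least half of them. Let $\zeta_y$ be the uniform probability vector on $B(y)$, and set
$$
\bar Z_y=\zeta_y^\top Z,\qquad\chi(y)=m^{-1/2}+\epsilon\bar M(y),\qquad r_s=\chi(s)+\epsilon M_s.
$$
Both $\chi$ and $r$ tend to zero uniformly, and $r_s\le3\chi(y)$ for $s\in B(y)$.

We have $\|\bar Z_y\|^2=\sum_s\zeta_y(s)\langle Y_s,\bar Z_y\rangle+O(m^{-1/2})$. Bounding each inner product by $\frac12\|Y_s\|^2+\frac12\|\bar Z_y\|^2$ gives $\|\bar Z_y\|^2\le q+C\chi(y)$. In the other direction, $V\ge S$ gives
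$$
\|\bar Z_y\|^2\ge q-Cm^{-1/2},\qquad\langle Y_s,\bar Z_y\rangle\ge q-C(|s-y|+m^{-1/2}).
$$
Expanding squares, and using $\|Y_s\|^2\ge2\langle Y_s,\bar Z_s\rangle-\|\bar Z_s\|^2$, we obtain
$$
\begin{aligned}
\big|\|\bar Z_y\|^2-q\big|&\le C\chi(y),&\|Y_s-\bar Z_y\|^2&\le C(|s-y|+r_s+\chi(y)),\\
\big|\|Y_s\|^2-q\big|&\le Cr_s,&\|Y_s-Y_t\|^2&\le C(|s-t|+r_s+r_t).
\end{aligned} \tag{7.8}
$$

#### 7.3.2 A Path-Product Inequality with Remainder

**Lemma 3.** *Let $a,b$ be sites, and suppose that $V_{a\cdot}\ge\omega>0$ and $V_{b\cdot}\ge\omega'>0$ on $B(x)$. With $w=V_{a\cdot}/\omega-V_{b\cdot}/\omega'$,*
$$
\frac1{\|\bar Z_x\|^2}+\sum_{u,v}J_{uv}w^+(u)w^-(v)\le\frac{V_{ab}}{\omega\omega'}.
$$

*Proof.* Put $f=V_{a\cdot}/\omega$, $g=V_{b\cdot}/\omega'$ and $k=\min(f,g)$. The vectors $w^+=f-k$ and $w^-=g-k$ have disjoint supports, so the sum equals
$$
-Q(f-k,g-k)=\frac{k(a)}\omega+\frac{k(b)}{\omega'}-\frac{V_{ab}}{\omega\omega'}-Q(k,k).
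$$
Now use $k(a)\le g(a)$, $k(b)\le f(b)$, and $1\le(\zeta_x^\top k)^2\le\|\bar Z_x\|^2Q(k,k)$. ∎

#### 7.3.3 Control of Long Edges

Lemma 3 says that edges passing over $x$ raise the correlation across $x$. These gains add up over scales. Inside an edge, however, the total gain must be small, because the constraint on that edge is active. This is the idea behind the next estimate.

**Lemma 4.** *There is $R_0$ such that, for each fixed $R\ge R_0$ and large $m$,*
$$
\sum_{|s-t|\ge R/\sqrt m}J_{st}|s-t|^2\le C\Big(\epsilon+R^2\epsilon^2\kappa+\frac{1+\epsilon\sqrt\kappa}R\Big),
$$
*where $C$ does not depend on $R$.*

*Proof.* **Step 1: slack.** For $y\le z$, define
$$
\omega(y,z)=\min_{a\in B(y),\,b\in B(z)}V_{ab},\qquad\Sigma(y,z)=\log\frac{\omega(y,z)}q+(1+\epsilon)(z-y).
$$
Since $V\ge S$, we have $\Sigma\ge-Cm^{-1/2}$.

Let $x=(y+z)/2$, and let $a,b$ attain $\omega(y,z)$. Apply Lemma 3 with $\omega=\omega(y,x)$ and $\omega'=\omega(x,z)$. Its right side is bounded, so taking logarithms and using (7.8) gives
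$$
\Sigma(y,z)\ge\Sigma(y,x)+\Sigma(x,z)+c\sum_{u,v}J_{uv}w^+(u)w^-(v)-C\chi(x). \tag{7.9}
$$

Next suppose that $[y,z]\subset[u,v]$ for an edge $(u,v)$. Apply Lemma 3 without its remainder twice: first to $u$ and each site of $B(z)$, through $B(y)$, and then to $u$ and $v$, through $B(z)$. This yields
$$
V_{uv}\ge\omega(y,z)\exp\big(-(1+\epsilon)(y-u+v-z)-C\chi(y)-C\chi(z)\big).
$$
Since $V_{uv}=S_{uv}\le qe^{-(1-\epsilon)(v-u)}$, we conclude that
$$
\Sigma(y,z)\le2\epsilon(v-u)+C\chi(y)+C\chi(z). \tag{7.10}
$$

**Step 2: the gain from an edge.** Let $\theta\le1/6$ be a small constant, and assume $\epsilon\le\theta$. Say that $[y,z]$ *fits* an edge $(u,v)$ of length $h=v-u>0$ if
$$
u\le y\le u+\theta h,\qquad v-\theta h\le z\le v,\qquad r_u,\,r_v,\,\chi(y),\,\chi(x),\,\chi(z)\le\theta h.
$$
We claim that then $w(u)\ge ch$ and $w(v)\le-ch$. The constants in the proof of this claim do not depend on $\theta$.

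By (7.9), (7.10) and the lower bound on $\Sigma$, both $\Sigma(y,x)$ and $\Sigma(x,z)$ are $O(\theta h)$. Hence $\omega/\omega'=1+O(\theta h)$. Also $V_{au}\ge q-C\theta h$. By (7.6) and (7.8),
$$
\|Y_u-Y_v\|^2\ge2q-C\theta h-2S_{uv}\ge ch,\qquad\|Y_b-Y_v\|^2\le C\theta h.
$$
For small $\theta$ it follows that $\|Y_u-Y_b\|^2\ge ch$, and hence $\langle Y_u,Y_b\rangle\le q-ch$. We also have $S_{ub}\le q-ch$, so (7.6) gives $V_{bu}\le q-ch$. Therefore $w(u)\ge ch$ for small $\theta$. The bound on $w(v)$ is symmetric. We now fix $\theta$.

**Step 3: summation over scales.** Let $\Gamma(y,z)$ be the sum of $J_{uv}(v-u)^2$ over the edges that $[y,z]$ fits. Truncate the slack by setting
$$
\Psi(y,z)=\min\{\Sigma(y,z),\,3\epsilon(z-y)\}.
$$
Then
$$
\Psi(y,z)\ge\Psi(y,x)+\Psi(x,z)+c\,\Gamma(y,z)-C\big(\chi(y)+\chi(x)+\chi(z)\big). \tag{7.11}
$$
If $\Gamma(y,z)=0$, this follows from (7.9) and the additivity of length. Otherwise (7.10) gives $\Psi(y,z)\ge\Sigma(y,z)-C\chi(y)-C\chi(z)$, and we use (7.9) with Step 2.

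Put $F(\ell)=\ell^{-1}\int_0^{\tau-\ell}\Psi(y,y+\ell)\,dy$, so that $-C/(\ell\sqrt m)\le F(\ell)\le3\epsilon\tau$. Integrating (7.11) gives
$$
F(\ell)-F(\ell/2)\ge\frac c\ell\int_0^{\tau-\ell}\Gamma(y,y+\ell)\,dy-\frac C\ell\int_0^\tau\chi-C\epsilon\ell,
$$
where the last term accounts for the ends of the interval. By (7.7), $\int\chi\le C(1+\epsilon\sqrt\kappa)/\sqrt m$.

Integrate against $d\ell/\ell$ from $R/(2\sqrt m)$ to $\tau$. The left side telescopes, and we find
$$
\iint_{z-y\ge R/(2\sqrt m)}\frac{\Gamma(y,z)}{(z-y)^2}\,dy\,dz\le C\Big(\epsilon+\frac{1+\epsilon\sqrt\kappa}R\Big). \tag{7.12}
$$

**Step 4: counting all edges.** Let $M_s^*$ be the largest average of $M$ over a run of consecutive sites containing $s$. The Hardy–Littlewood inequality and (7.7) give $\sum_s(M_s^*)^2\le C\kappa$.

Consider an edge $(u,v)$ of length $h\ge R/\sqrt m$ with $\epsilon\max(M_u^*,M_v^*)\le h/R$. Then $r_u$, $r_v$ and the average of $\chi$ over $[u,v]$ are at most $Ch/R$. If $R_0$ is large, Markov's inequality shows that at least half of the pairs
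$$
(y,z)\in[u,u+\theta h]\times[v-\theta h,v]
$$
fit this edge. It therefore contributes at least $cJ_{uv}h^2$ to (7.12).

Every remaining long edge has $h<R\epsilon M_s^*$ at one of its endpoints $s$. The row sums of $J$ are bounded, so the sum of $J_{uv}h^2$ over these edges is at most $CR^2\epsilon^2\kappa$. ∎

#### 7.3.4 Control of Short Edges

**Lemma 5.** *The measures $\nu_m=\frac12\sum_{s,t}J_{st}|s-t|^2\delta_{(s,t)}$ converge weakly to the measure $dx/(2q)$ on the diagonal of $[0,\tau]^2$.*

*Proof.* First consider the noiseless matrix $V^0=\lambda I+L_0$. Its inverse is
$$
Q^0=\lambda^{-1}\big(I-(I+\lambda L_0^{-1})^{-1}\big).
$$
The matrix $L_0^{-1}$ is tridiagonal with nonpositive off-diagonal entries. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, so the couplings $J^0$ of $Q^0$ are nonnegative. Thus $V^0$ satisfies (7.1) with $S=V^0$, and Lemma 4 applies to it with $\epsilon=0$.

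For $f\in H^1$, the kernel ridge regression identity gives
$$
Q^0(f,f)=\min_{g\in H^1}\Big\{\|g\|_{L_0}^2+\lambda^{-1}\sum_s(f(s)-g(s))^2\Big\}\to\|f\|_{L_0}^2.
$$
For the upper bound take $g=f$. For the lower bound, the minimizers are bounded in $H^1$ and converge weakly to $f$. By polarization and (5.1), for $f\in C^1$,
$$
\frac12\sum J^0_{st}(f(s)-f(t))^2=Q^0(f,f)-Q^0(f^2,1)\to\frac1{2q}\int_0^\tau f'^2.
$$
Together with Lemma 4, this proves the assertion for $J^0$.

In general, $V^0-V=V^0(Q-Q^0)V$ has zero diagonal. By (7.7) and (7.1),
$$
\begin{aligned}
c\|Q-Q^0\|_2^2&\le\operatorname{tr}(Q-Q^0)(V^0-V)=\sum(J-J^0)_{st}(V-V^0)_{st}\\
&\le\sum(J-J^0)_{st}(S-V^0)_{st}\le C\epsilon\sqrt{m(1+\kappa)}.
\end{aligned}
$$
There are $O(Rm^{3/2})$ pairs at distance below $R/\sqrt m$, so Cauchy–Schwarz gives
$$
\sum_{|s-t|<R/\sqrt m}|J_{st}-J^0_{st}|\,|s-t|^2\le CR^{5/2}\epsilon^{1/2}(1+\kappa)^{1/4}.
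$$
With $R=R_0$, this and Lemma 4 give $\kappa\le C+o(1)(1+\kappa)$. Hence $\kappa$ is bounded. Letting $m\to\infty$ and then $R\to\infty$ now shows that $\sum|J_{st}-J^0_{st}|\,|s-t|^2\to0$. ∎

#### 7.3.5 Identification of the Limit

*Proof of Proposition 1.* Part (b) follows from Lemma 5.

Fix $a\in[0,\tau]$ and let $\varphi_m=V\zeta_a$, so that $\varphi_m(s)=\langle Y_s,\bar Z_a\rangle+O(m^{-1/2})$. By (7.8), these functions are asymptotically equicontinuous. Any subsequential uniform limit $\varphi$ satisfies $\varphi(a)=q$ and $\varphi\ge L_0(\cdot,a)$.

Since $Q\varphi_m=\zeta_a$, every $f\in C^1$ satisfies the ground state identity
$$
Q(f\varphi_m,f\varphi_m)=\frac12\sum_{s,t}J_{st}\varphi_m(s)\varphi_m(t)(f(s)-f(t))^2+\sum_s\zeta_a(s)\varphi_m(s)f(s)^2. \tag{7.13}
$$
By Lemma 5, the right side converges to
$$
\mathcal Q(f)=\frac1{2q}\int_0^\tau\varphi^2f'^2+qf(a)^2.
$$
Passing to the limit in $(\zeta_y^\top(f\varphi_m))^2\le\|\bar Z_y\|^2Q(f\varphi_m,f\varphi_m)$ gives
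$$
f(y)^2\varphi(y)^2\le q\,\mathcal Q(f).
$$
By density, this holds for all $f\in H^1$.

For $y>a$, let $H(x)=1/q+2q\int_a^x\varphi^{-2}$. Take $f=H$ on $[a,y]$, extended by constants. Then $\mathcal Q(f)=H(y)$, so
$$
H(y)\le q\varphi(y)^{-2}=H'(y)/2.
$$
Thus $H(y)\ge e^{2(y-a)}/q$, and consequently $\varphi(y)\le qe^{-(y-a)}$. The case $y<a$ is symmetric. Hence $\varphi=L_0(\cdot,a)$.

By (7.8), it follows that $\langle Y_s,Y_t\rangle\to L_0(s,t)$ uniformly. Now (7.6) proves (a).

For (c), take $a=0$ and $\gamma_m=\varphi_m/\varphi$. With $f=g/\varphi$, (7.13) gives
$$
\|U_mg\|^2\to\frac1{2q}\int_0^\tau(g'+g)^2+\frac{g(0)^2}q=\|g\|_{L_0}^2.
$$
It also writes $\|U_mg\|^2=\sum_i\varpi_i\,l_i(g)^2$, where the weights $\varpi_i\ge0$ have bounded sum and each $l_i(g)$ is a value or a difference quotient of $g/\varphi$. Collecting these terms over all $p$ copies, we get
$$
\|(U_m\otimes U_m)A\|_2^2=\sum_{i,k}\varpi_i\varpi_k\big[(l_i\otimes l_k)A\big]^2\le C\|A\|_{C^2}^2. \qquad∎
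$$

### 7.4 Model Selection

In this section, kernels act as operators on the RKHS of $K$. Since $K(t,t)=1$, the uniform norm of a kernel is at most its operator norm.

*Proof of Theorem 2.* Let $K+\Delta$ solve (5.2) with the band constraint imposed only on $\Omega$. It exists by the argument of Section 7.1. Write $\Delta=\lambda\Xi$, where $\Xi$ ranges over
$$
\mathcal Z=\{\Xi\in H^1\otimes H^1\text{ symmetric}:\ \Xi(t,t)=-1,\ |\Xi|\le1\text{ on }\Omega\}.
$$
This set is nonempty and does not depend on $\lambda$.

By (5.1) and Assumption 2, the form $\langle\cdot,\cdot\rangle_{L_0}-\langle\cdot,\cdot\rangle_K$ is represented by a measure $\mu_0-\mu$, where $\mu_0$ is supported on the diagonal. This form is the derivative of $\mathcal D(\cdot|L_0)$ at $K$. The three-point identity for divergences therefore reads
$$
\mathcal D(K+\lambda\Xi|L_0)=\mathcal D(K|L_0)+\lambda\int\Xi\,d(\mu_0-\mu)+\mathcal D(K+\lambda\Xi|K).
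$$
On $\mathcal Z$, the integral $\int\Xi\,d\mu_0$ is constant. The integral $\int\Xi\,d\mu$ is bounded, because $\mu$ vanishes outside $\Omega$.

Choose $\Xi_\delta\in\mathcal Z$ within $\delta$ of the supremum of the latter integral. Optimality gives
$$
\mathcal D(K+\Delta|K)\le\mathcal D(K+\lambda\Xi_\delta|K)+\lambda\delta=O_\delta(\lambda^2)+\lambda\delta.
$$
As $\delta$ is arbitrary, $\|\Delta\|_2^2=o(\lambda)$ as $\lambda\to0$.

Variations on $\Omega^c$ are unconstrained, and $L_0$ is block diagonal. Stationarity thus shows that the graph of $K+\Delta$ is contained in $G$. Consequently
$$
I-(I+\Delta)^{-1}=\Delta-\Delta^2(I+\Delta)^{-1}
$$
is tangent. For small $\lambda$, Assumption 3 gives
$$
\sup_{\Omega^c}|\Delta|\le(1-\alpha)\lambda+o(\lambda)<\lambda.
$$
So $K+\Delta=L_\lambda$, and the contact set lies in $\Omega$. Since $\|\Delta\|_2\to0$, every edge of $G$ is also an edge of $L_\lambda$ for small $\lambda$. Corollary 1 completes the proof. ∎

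*Proof of Lemma 1.* Denote the maximum by $b$. For $s\in T_i$, let $g_s$ be the orthogonal projection of $K(s,\cdot)$ onto $H^1(T_i)$. Then $\|g_s\|_\infty\le\|g_s\|_K\le1$, and
$$
\langle g_s,f\rangle_K=f(s)+\iint_{T_i\times(T\setminus T_i)}g_s(u)f(v)\,\mu(du,dv).
$$
Thus $g_s$ represents evaluation at $s$ plus a measure of total variation at most $b$.

If $\Delta$ is tangent and $(s,t)\notin\Omega$, then $\langle g_s,\Delta g_t\rangle_K=0$. Expanding gives $|\Delta(s,t)|\le(2b+b^2)\|\Delta\|_\infty$. Since $2b+b^2<1$, the uniform norm is attained on $\Omega$, and Assumption 3 follows. ∎

### 7.5 Concentration of Sample Correlations

*Proof of Corollary 2.* For a Gaussian pair with correlation $\rho$, put $\vartheta=\rho/\sqrt{1-\rho^2}$, and define $\hat\vartheta$ likewise from the sample correlation. Regressing one variable on the other gives
$$
\hat\vartheta=\frac{\vartheta\sqrt{\mathsf a}+\mathsf z}{\sqrt{\mathsf b}},
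$$
where $\mathsf z$ is standard normal, and $\mathsf a$ and $\mathsf b$ are chi-squared with $n-1$ and $n-2$ degrees of freedom.

Let $\eta=\sqrt{\log m/n}$. Standard tail bounds and a union bound show that, with probability tending to one, $|\hat\vartheta-\vartheta|\le C\eta(1+|\vartheta|)$ for all grid pairs. Since $d\rho/d\vartheta=(1+\vartheta^2)^{-3/2}$, on this event
$$
|K_m(s,t)-K(s,t)|\le C\eta\,(1-K(s,t)^2)\le C\eta|s-t|.
$$
Hence $\epsilon_m\to0$ in probability. Apply Theorems 1 and 2 along almost surely convergent subsequences. ∎
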